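# What Hyper-Knowledge Teaches: Distilling Class Means Drives a Classifier to Löwner–John Position

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHKD (Chen, Wang and Vikalo, 2023) trains a classifier to map the mean representation of each class to the mean soft prediction of that class. Softmax does not commute with averaging, so a classifier disagrees with its own "hyper-knowledge". We ask where this disagreement takes it over many rounds. For a frozen feature extractor, classes that are translates of one distribution, and a high enough temperature, the answer is that it solves a minimum-volume ellipsoid problem. The weight vectors shrink as $t^{-1/2}$, and after rescaling they converge to a configuration whose smallest enclosing ellipsoid is a ball. The predictions converge to John weights of that ball. In dimension $d$, a class at relative radius $\rho$ has probability $t^{-d(1-\rho^2)/4+o(1)}$, and generically at most $d(d+3)/2$ classes survive. We prove this for Kullback–Leibler distillation from every full-rank classifier. For the FedHKD objective with its label term, the same limit holds when the distillation weight is large and the John weights are unique and positive. In particular, a Bayes-optimal classifier can fall to chance accuracy while training on correct labels.

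## 1 Introduction

In knowledge distillation (Hinton et al., 2015), a student matches the soft predictions of a teacher on shared inputs. Clients in federated learning have no shared inputs. FedHKD (Chen et al., 2023) therefore uses one pair per class: the mean representation, or *prototype*, is the input, and the mean soft prediction is the target.

In ordinary distillation, a student equal to its teacher has zero loss. In FedHKD, the student is evaluated at a mean while the target is a mean of evaluations. A gap remains even when all models coincide, and each student becomes the next teacher. Chen et al. bound the change in hyper-knowledge between rounds as an error term. They do not study its direction, which leaves a natural question:

> *What does a classifier become when it is repeatedly taught its own hyper-knowledge?*

Averaging softens predictions, so one might expect a drift to the uniform distribution. We show that the outcome is instead governed by the Löwner ellipsoid of the weight vectors, that is, the ellipsoid of least volume containing them. On a logarithmic time scale, the weights and the biases run a primal–dual algorithm for this ellipsoid. We prove convergence of the exact discrete iteration, including its orientation, and find the constant in the decay of the weights and the exponent at which each class is forgotten. To our knowledge, neither the question nor this connection has been considered before.

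## 2 Related Work

### 2.1 Federated Learning with Class Summaries

Jeong et al. (2018) exchange mean outputs per class, FedProto (Tan et al., 2022) exchanges prototypes, and FedHKD pairs the two. Ma and Obuchi (2026) find a geometric limit for another federated iteration: in an unconstrained feature model of regression, the Gram matrix of the averaged head converges to a Bures–Wasserstein barycenter. Their limit comes from averaging different clients, whereas ours arises even with one client.

### 2.2 Repeated Distillation and Averaged Predictions

Mobahi et al. (2020) show that repeated self-distillation amplifies regularization in kernel regression. The closest multiclass analysis is by Jeong and Chung (2025), who treat a ridge-regularized linear classifier on frozen features by linearizing the softmax. In both works a regularizer causes the shrinkage. Our iteration has no regularizer, and under a linearized softmax it would not move at all.

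The bias caused by evaluating a choice model at a mean is classical (McFadden and Reid, 1975), as is the attenuation of binary log-odds under averaging (Neuhaus et al., 1991). Those results concern a single averaging step. That step is also the portfolio update of Cover (1984), which we use in Theorem 1. A cubic drift with rate $t^{-1/2}$ is familiar from over-specified EM (Dwivedi et al., 2020).

### 2.3 Classifier Geometry and Optimal Design

Under neural collapse, the weights of $n\le d+1$ classes form a regular simplex (Papyan et al., 2020). Garrod et al. (2025) prove convergence to it for cross-entropy gradient flow from Hadamard initializations, using a Kullback–Leibler (KL) Lyapunov function. For $n>d+1$, Jiang et al. (2024) and Alcala et al. (2026) study optimal configurations. We obtain convergence for a different training rule and every $n\ge d+1$, with the simplex as a special case.

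Minimum-volume ellipsoids are dual to D-optimal designs (see Todd, 2016). Our bias update resembles the multiplicative design algorithm of Silvey et al. (1978), analyzed by Yu (2010). That algorithm inverts the current covariance at each step. Here the weights only follow the inverse with a lag, so we need a different analysis.

## 3 Methodology

### 3.1 Problem Formulation

There are $n$ classes and the feature extractor is frozen. A representation of class $j$ is distributed as $\mu_j+\varepsilon\in\mathbb R^d$. Clients may have arbitrary class proportions. A classifier has logits $\langle w_i,h\rangle+b_i$, normalized so that $\sum_iw_i=0$ and $\sum_ib_i=0$.

**Assumption 1.** The law of $\varepsilon$ is the same for all classes and clients. It has mean zero, nonsingular covariance, and $\mathbb E e^{\alpha|\varepsilon|}<\infty$ for some $\alpha>0$.

**Assumption 2.** The prototypes $\mu_j$ affinely span $\mathbb R^d$, and so do the initial weights $w_i^0$.

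We choose coordinates with $\operatorname{Cov}\varepsilon=I$ and $\sum_j\mu_j=0$. At temperature $T$, write $\theta=(u_i,\beta_i)_i=(w_i,b_i)_i/T$ and
$$P_\theta(h)=\operatorname{softmax}\big(\langle u_i,h\rangle+\beta_i\big)_{i\le n},\qquad Q^j(\theta)=\mathbb E\,P_\theta(\mu_j+\varepsilon).$$
The hyper-knowledge in round $t$ consists of the pairs $(\mu_j,Q^j(\theta^t))$. We use population means and add no privacy noise. Let $p^t=P_{\theta^t}(0)$ be the prediction at the centroid of the prototypes.

### 3.2 Local Training Objectives

**Rule (KL).** The new classifier minimizes the usual distillation loss:
$$\theta^{t+1}=\arg\min_\theta\sum_j\mathrm{KL}\big(Q^j(\theta^t)\,\|\,P_\theta(\mu_j)\big).$$

**Rule (Fed).** Client $k$ returns any global minimizer of
$$\mathrm{CE}_k(\theta)+\lambda D_t(\theta),\qquad D_t(\theta)=\frac1n\sum_j\big\|P_\theta(\mu_j)-Q^j(\theta^t)\big\|_2,$$
and $\theta^{t+1}$ is any weighted average of these. Here $\mathrm{CE}_k$ is the cross-entropy of $P_{T\theta}$ on the client's labeled distribution.

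Rule (Fed) uses the FedHKD objective, whose feature term is constant when the extractor is frozen. We evaluate hyper-knowledge at the aggregated classifier, while Chen et al. evaluate it before aggregation. For $n=d+1$ the two conventions agree in our regime (Lemma 3).

### 3.3 Self-Consistent Classifiers

**Theorem 1.** Let the temperature be arbitrary.

(a) $P_\theta(\mu_j)=Q^j(\theta)$ if and only if $P_\theta(\mu_j)$ is a log-optimal portfolio for the returns $e^{\langle u_i,\varepsilon\rangle}$. That is, it maximizes $\mathbb E\log\sum_ix_ie^{\langle u_i,\varepsilon\rangle}$ over probability vectors $x$.

(b) If $\varepsilon$ has a density, all prototypes with this property receive the same prediction. Hence a classifier matches all of its own hyper-knowledge only if it is constant.

### 3.4 Löwner Ellipsoids

Let $z=(z_1,\dots,z_n)$ affinely span $\mathbb R^d$. Write its Löwner ellipsoid as
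$$\{x:(x-c)^\top M^{-1}(x-c)\le d\},\qquad c=c(z),\quad M=M(z).\tag{1}$$

**Definition 1.** The *relative radius* $\rho_i(z)\in[0,1]$ is given by $d\rho_i^2=(z_i-c)^\top M^{-1}(z_i-c)$. *John weights* of $z$ are a probability vector under which the points $z_i$ have mean $c$ and covariance $M$.

We use John's theorem in the following form (John, 1948; Ball, 1992; Todd, 2016). *The Löwner ellipsoid is unique. An ellipsoid (1) containing every $z_i$ is the Löwner ellipsoid if and only if some probability vector on the $z_i$ has mean $c$ and covariance $M$.* Invertible affine maps preserve relative radii and John weights.

### 3.5 Convergence Analysis

Fix the data distribution and an initial classifier $(w^0,b^0)$ satisfying Assumptions 1–2. The thresholds below may depend on them. Proofs are in the Appendix.

**Theorem 2.** There is $T_0$ such that, for every $T\ge T_0$, the limits
$$v_i=\lim_{t\to\infty}\frac{\sqrt{2t}}{T}\,w_i^t,\qquad \pi=\lim_{t\to\infty}p^t$$
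exist under rule (KL) and have the following properties.

(i) The Löwner ellipsoid of $v$ is a ball of radius $\sqrt d$, and $\pi$ is a vector of John weights of $v$.

(ii) For every class $i$ and every $h\in\mathbb R^d$,
$$P_{\theta^t}(h)_i=t^{-d(1-\rho_i(v)^2)/4+o(1)}.$$

(iii) We have $v_i=Ay_i$, where $A$ is invertible and $y_i=w_i^0+O(1/T)$. In particular, $\rho_i(v)\to\rho_i(w^0)$ as $T\to\infty$.

By (iii), the fate of each class can be read from the initial classifier. The next theorem shows that the label term need not prevent this outcome.

**Theorem 3.** Consider rule (Fed), with any number of clients and any class proportions.

(a) Suppose the John weights of $w^0$ are unique and all positive, as they always are when $n=d+1$. There are $T_0,\lambda_0$ such that all conclusions of Theorem 2 hold whenever $T\ge T_0$ and $\lambda\ge\lambda_0T$.

(b) Suppose $\rho_i(w^0)<1$ for some $i$. For each $\kappa>0$ there are $T_0,\lambda_0$ such that, whenever $T\ge T_0$ and $\lambda\ge\lambda_0T$, some entry of $p^t$ falls below $\kappa$ after finitely many rounds.

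**Corollary 1.** (a) For almost every $w^0$ and all large $T$, rule (KL) leaves at most $d(d+3)/2$ classes with positive limiting probability, however large $n$ is.

(b) If $n=d+1$, then in Theorems 2 and 3(a) the vector $\pi$ is uniform and the weights approach a regular simplex:
$$2t\,\langle w_i^t,w_k^t\rangle/T^2\longrightarrow n\,\mathbf 1_{i=k}-1.$$

**Proposition 1.** For $n=2$ and $d=1$, the limits and properties (i)–(ii) of Theorem 2 hold at every temperature.

## 4 Examples

### 4.1 Forgetting and Loss of Accuracy

**Interior classes.** For Gaussian $\varepsilon$, the Bayes classifier has $w_i^0=\mu_i$. Started there at high temperature, rule (KL) forgets every class whose prototype lies strictly inside the Löwner ellipsoid of the prototypes, however well separated the classes are. For three prototypes on a line at relative positions $-1,x,1$, the middle class decays with an exponent that tends to $(1-x^2)/4$ as $T\to\infty$.

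**From Bayes accuracy to chance.** Take the unit vectors
$$z_1=(1,0),\qquad z_2=(-1,0),\qquad z_{3},z_4=\big(\tfrac13,\pm\tfrac{2\sqrt2}{3}\big).$$
The weights $(4,10,9,9)/32$ give mean $0$ and covariance $I/2$, so they are John weights. They are unique because no three points are collinear, so for each point some quadratic vanishes at exactly the other three.

Let $\varepsilon$ be Gaussian and, before centering, take $\mu_j=rz_j$, $w^0=z$ and $b^0=0$. This classifier is Bayes-optimal for balanced classes, and its accuracy is arbitrarily close to $1$ for large $r$. By Theorem 3(a) and Lemma 4, for large $T$ and $\lambda/T$ the limit $\pi$ has its unique largest entry at class 2. Every fixed input is eventually assigned to class 2, so accuracy tends to $1/4$.

### 4.2 Role of the Assumptions

**More dimensions than classes.** Suppose $\varepsilon$ is Gaussian, and the prototypes and the initial weights span the same proper subspace $\mathcal L$. The loss $D_t$ sees only the components of the new weights in $\mathcal L$. By Jensen's inequality, deleting a nonzero orthogonal component strictly lowers $\mathrm{CE}_k$. Rule (Fed) therefore stays in $\mathcal L$, and Theorem 3 holds with $\dim\mathcal L$ in place of $d$.

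**The size of $\lambda$.** The order $\lambda\gtrsim T$ is necessary in Theorem 3(a). Since $D_t$ is $O(1)$-Lipschitz, a minimizer has $|\nabla\mathrm{CE}|=O(\lambda)$. For a single balanced client, $\nabla_{u_i}\mathrm{CE}\to-T\mu_i/n$ as the weights tend to zero.

**The shared law.** Some such assumption is needed. Let $\sigma$ be the logistic function, and take a skewed scalar $\varepsilon$ with $\mathbb E\sigma(\varepsilon)\ne1/2$. The proof of Proposition 1 gives $a\neq0$ with $\mathbb E\sigma(a+\varepsilon)=\sigma(a)$. For the two classes $\pm(a+\varepsilon)$, the classifier with log-odds $h$ is a nonconstant fixed point of rule (KL).

## 5 Conclusion

The gap between a mean prediction and the prediction at a mean has a definite long-run effect. It whitens the classifier with respect to its Löwner ellipsoid and removes the classes inside that ellipsoid. Averaging logits before applying the softmax would eliminate the gap for linear classifiers.

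Our results assume frozen features, a shared within-class law, noiseless population summaries and exact local minimization. They make no claim about the experiments of Chen et al., which train the features and use $T=0.5$ and $\lambda=0.05$. We do not know whether Theorem 2 holds at every temperature when $n\ge3$.

## A Appendix

### A.1 Proof of Theorem 1

(a) Put $r_i=e^{\langle u_i,\varepsilon\rangle}$ and $G(x)=\mathbb E\log\langle x,r\rangle$. For $x=P_\theta(\mu_j)$,
$$Q^j_i=\mathbb E\frac{x_ir_i}{\langle x,r\rangle}=x_i\,\partial_iG(x).$$
The function $G$ is concave, $x$ is positive, and $\sum_ix_i\partial_iG(x)=1$. Hence $x$ is a maximizer exactly when every $\partial_iG(x)$ equals $1$, which means $Q^j=x$.

(b) Suppose $x'=P_\theta(\mu_k)$ also has this property, and set $S=\langle x',r\rangle/\langle x,r\rangle$. Then $\mathbb ES=\mathbb ES^{-1}=1$. Thus $\mathbb E[(S-1)^2/S]=0$, and $S=1$ almost surely.

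With $\Psi(h)=\log\sum_ie^{\langle u_i,h\rangle+\beta_i}$, we have $\log S=\Psi(\mu_k+\varepsilon)-\Psi(\mu_j+\varepsilon)+\text{const}$. This analytic function of $\varepsilon$ vanishes on a set of positive measure, hence everywhere. Its gradient at $0$ is therefore zero, and
$$\mathrm{KL}(x\|x')+\mathrm{KL}(x'\|x)=\langle\nabla\Psi(\mu_k)-\nabla\Psi(\mu_j),\mu_k-\mu_j\rangle=0.$$
Finally, a classifier with equal predictions on an affinely spanning set is constant. ∎

### A.2 Convergence Analysis

#### A.2.1 Assumptions and Notation

Assumptions 1–2 are in force and $T\ge1$. Implied constants never depend on $t$ or $T$. They depend on a lower bound for the entries of $p$ only where Lemma 3 is used. Matrices act on a configuration point by point. A bar denotes the mean under $p$, and $\operatorname{Cov}_p$ denotes the covariance under $p$.

#### A.2.2 Lemmas

**Lemma 1 (one averaging step).** Let $\max_i|u_i|\le\delta$ with $\delta$ sufficiently small. Put $p=P_\theta(0)$ and $\Gamma=\operatorname{Cov}_p(u)$. There is a classifier $\theta^\circ$, with $p^\circ=P_{\theta^\circ}(0)$, such that
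$$u_i^\circ=(I-\Gamma)u_i,\qquad \log\frac{p_i^\circ}{p_i}=\tfrac12\big(|u_i-\bar u|^2-\operatorname{tr}\Gamma\big)+O(\delta^3),$$
$$\log Q_i^j(\theta)=\log P_{\theta^\circ}(\mu_j)_i+O(\delta^4).$$

*Proof.* Let $a_i=u_i-\bar u$ and $\psi(h)=\log\sum_kp_ke^{\langle a_k,h\rangle}$. The derivatives of $\psi$ of order $\ell$ are cumulants of vectors of norm at most $2\delta$. They are therefore $O(\delta^\ell)$, uniformly in $h$ and $p$. Since $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=\Gamma$,
$$|\psi(h)|\le2\delta|h|,\qquad\psi(h)=O(\delta^2|h|^2),\qquad\nabla\psi(h)=\Gamma h+O(\delta^3|h|^2).$$
For $|a|\le2\delta$ and $|\mu|\le\max_j|\mu_j|$, define $g(a,\mu)=\log\mathbb E\,e^{\langle a,\varepsilon\rangle-\psi(\mu+\varepsilon)}$. Then
$$\log Q_i^j=\log p_i+\langle a_i,\mu_j\rangle+g(a_i,\mu_j).$$

Tilt the law of $\varepsilon$ by the exponential in $g$. The exponent is $O(\delta(1+|\varepsilon|))$. By Assumption 1, the tilted law has bounded third moments and covariance $I+O(\delta)$. Differentiating under the expectation gives
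$$\nabla_a^2g=I+O(\delta),\qquad\nabla_\mu\nabla_ag=-\operatorname{Cov}_{\rm tilt}\big(\nabla\psi(\mu+\varepsilon),\varepsilon\big)=-\Gamma+O(\delta^3).$$
Also $\nabla_ag(0,0)=O(\delta^2)$, because $\mathbb E\varepsilon=0$ and $\psi(\varepsilon)=O(\delta^2|\varepsilon|^2)$. Integrating,
$$g(a,0)=g(0,0)+\tfrac12|a|^2+O(\delta^3),$$
$$g(a,\mu)=g(a,0)+g(0,\mu)-g(0,0)-\langle\Gamma a,\mu\rangle+O(\delta^4).$$
Take $u_i^\circ=(I-\Gamma)u_i$ and $\beta_i^\circ=\log p_i+g(a_i,0)+\text{const}$. Terms independent of $i$ cancel on normalization, and $\sum_ip_i|a_i|^2=\operatorname{tr}\Gamma$. The claims follow. ∎

In the next two lemmas, $\theta^\circ$ is obtained from $\theta=\theta^t$.

**Lemma 2 (KL fit).** For sufficiently small $\delta$, rule (KL) has a unique minimizer, and $\theta^{t+1}=\theta^\circ+O(\delta^4)$.

*Proof.* Let $x_j=(\mu_j,1)$ and $B=\frac1n\sum_jx_jx_j^\top\succ0$. For $\xi\in(\mathbb R^{d+1})^n$, with norm $|\xi|=\max_i|\xi_i|$, set
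$$F_i(\xi)=B^{-1}\frac1n\sum_j\frac{P_{\theta^\circ+\xi}(\mu_j)_i-Q_i^j}{p_i^\circ}\,x_j+\sum_kp_k^\circ\xi_k .$$
Lemma 1 gives $F(0)=O(\delta^4)$. Write $P_{ji}=P_{\theta^\circ+\xi}(\mu_j)_i$. For $|\xi|\le1$ we have $P_{ji}=p_i^\circ(1+O(\delta+|\xi|))$, so
$$DF_i(\xi)\zeta=B^{-1}\frac1n\sum_j\frac{P_{ji}}{p_i^\circ}x_jx_j^\top\Big(\zeta_i-\sum_kP_{jk}\zeta_k\Big)+\sum_kp_k^\circ\zeta_k=\zeta_i+O\big((\delta+|\xi|)|\zeta|\big).$$
Thus $\xi\mapsto\xi-F(\xi)$ is a $\frac12$-contraction of a small fixed ball, and $F$ has a zero $\xi=O(\delta^4)$.

We have $\sum_ip_i^\circ F_i(\xi)=\sum_kp_k^\circ\xi_k$, so the last term of $F_i$ vanishes at this zero. The remaining equations say that the KL objective has zero gradient at $\theta^\circ+\xi$. The objective is strictly convex modulo common shifts, so this is its unique minimizer. Normalizing it changes it by $O(\delta^4)$. ∎

**Lemma 3 (FedHKD fit).** Fix $\kappa>0$ and let constants depend on $\kappa$. There is $\lambda_0$ such that the following holds if $\min_ip_i\ge\kappa$, $\delta$ is sufficiently small and $\lambda\ge\lambda_0T$. Each client's objective has a minimizer, and every minimizer equals $\theta^\circ+O(\delta^4)$. If $n=d+1$, all clients have the same unique minimizer.

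*Proof.* The unsquared norm acts as an exact penalty. Put $e(\theta)=\min(1,|\theta-\theta^\circ|)$. For some $c_0>0$ and all normalized $\theta$,
$$\frac1n\sum_j\|P_\theta(\mu_j)-P_{\theta^\circ}(\mu_j)\|_2\ge c_0\,e(\theta).$$
To see this, note that the entries of $P_{\theta^\circ}(\mu_j)$ are at least $\kappa/2$. If some entry differs by more than $\kappa/4$, the bound is immediate. Otherwise the logarithm is Lipschitz on the relevant range, and $\theta$ is a fixed linear function of the $\log P_\theta(\mu_j)$ by Assumption 2. The triangle inequality now gives $D_t(\theta)\ge c_0e(\theta)-D_t(\theta^\circ)$.

The function $\mathrm{CE}_k$ is nonnegative and $O(T)$-Lipschitz, and $\mathrm{CE}_k(\theta^\circ)=O(T)$, uniformly over class proportions. Hence $\mathrm{CE}_k(\theta)\ge\mathrm{CE}_k(\theta^\circ)-KTe(\theta)$ for some $K$. With $\lambda_0=2K/c_0$, the objective at $\theta$ exceeds its value at $\theta^\circ$ by at least
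$$\lambda\big(\tfrac12c_0e(\theta)-2D_t(\theta^\circ)\big).$$
By Lemma 1, $D_t(\theta^\circ)=O(\delta^4)$. The sublevel set through $\theta^\circ$ is therefore compact and lies within $O(\delta^4)$ of $\theta^\circ$.

If $n=d+1$, a classifier within $O(\delta^4)$ of $\theta^\circ$ interpolates the targets exactly. Repeating the argument with it in place of $\theta^\circ$ shows that it is the unique minimizer. ∎

**Rescaling.** Define
$$\eta_t=\frac1{2t+T^2},\qquad v^t=\frac{u^t}{\sqrt{\eta_t}},\qquad X_t=I-\operatorname{Cov}_{p^t}(v^t).$$
Then $v^0=w^0$ and $\eta_t/\eta_{t+1}=1+2\eta_t$. Moreover,
$$\sum_{s<t}\eta_s\sim\tfrac12\log t,\qquad\sum_{s\ge t}\eta_s^{3/2}\le2\sqrt{\eta_t}\le2/T.\tag{2}$$
Suppose $\max_i|v_i^t|\le R$ and $T$ is large in terms of $R$. Lemmas 1–2 with $\delta=R\sqrt{\eta_t}$ give
$$
\begin{aligned}
v^{t+1}&=(I+\eta_tX_t)v^t+O(\eta_t^{3/2}),\\
\log\frac{p_i^{t+1}}{p_i^t}&=\frac{\eta_t}2\Big(|v_i^t-\bar v^t|^2-\operatorname{tr}\operatorname{Cov}_{p^t}(v^t)\Big)+O(\eta_t^{3/2}).
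\end{aligned}\tag{3}
$$
By Lemma 3, rule (Fed) also satisfies (3), provided $\min_ip_i^t\ge\kappa$ and $\lambda\ge\lambda_0T$. The constants and the threshold on $T$ then depend on $\kappa$ as well.

**Lemma 4 (continuity).** The maps $c$, $M$ and $\rho_i$ are continuous on spanning configurations. If $z^k\to z$ with $z$ spanning, every limit point of John weights of $z^k$ is a vector of John weights of $z$.

*Proof.* Pass to a subsequence along which the weights converge. Their means and covariances converge to some $c$ and $M$. Containment in (1) is equivalent to $(z_i-c)(z_i-c)^\top\preceq dM$, and this inequality passes to the limit. Since $z$ spans, it forces $M\succ0$. John's theorem then identifies $c=c(z)$ and $M=M(z)$. ∎

Let $f(M)=\operatorname{tr}M^{-1}+\log\det M-d$. On positive definite matrices, $f$ is nonnegative, vanishes only at $I$, and has compact sublevel sets. For John weights $\pi$ of $z$, with $M=M(z)$ and $c=c(z)$, define
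$$V_\pi(z,p)=4\,\mathrm{KL}(\pi\|p)+f(M),$$
$$\Delta(z,p)=\operatorname{tr}(M+M^{-1}-2I)+|c-\bar z|^2+d\sum_ip_i\big(1-\rho_i(z)^2\big).$$
Each of the three terms of $\Delta$ is nonnegative. The potential $V_\pi$ is a sum of Bregman distances to a saddle point, a standard device for mirror methods (Nemirovski, 2004).

**Lemma 5 (descent).** Suppose (3) holds in round $t$ and $T$ is large. Let $z=v^t+O(\sqrt{\eta_t})$ lie in a fixed compact set of spanning configurations, and put $z'=(I+\eta_tX_t)z$. For all John weights $\pi$ of $z$,
$$V_\pi(z',p^{t+1})\le V_\pi(z,p^t)-2\eta_t\Delta(z,p^t)+O(\eta_t^{3/2}).$$

*Proof.* Drop the index $t$ and let $C=\operatorname{Cov}_p(z)$, so that $X=I-C+O(\sqrt\eta)$. The configuration $z'$ has the same John weights as $z$, and $M(z')=(I+\eta X)M(I+\eta X)$. Up to $O(\eta^{3/2})$, the change in $f$ is
$$-2\eta\operatorname{tr}\big((I-C)M^{-1}\big)+2\eta\operatorname{tr}(I-C).$$
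We have $\sum_i\pi_i|z_i-\bar z|^2=\operatorname{tr}M+|c-\bar z|^2$. By (3), the change in $4\,\mathrm{KL}(\pi\|p)$ is therefore, to the same accuracy,
$$-2\eta\big(\operatorname{tr}M+|c-\bar z|^2-\operatorname{tr}C\big).$$
The terms in $\operatorname{tr}C$ cancel, and the sum of the two changes is
$$-2\eta\Big(\operatorname{tr}(M+M^{-1}-2I)+|c-\bar z|^2+d-\operatorname{tr}(CM^{-1})\Big).$$
Finally, $C\preceq\sum_ip_i(z_i-c)(z_i-c)^\top$ gives $\operatorname{tr}(CM^{-1})\le d\sum_ip_i\rho_i^2$. ∎

The errors in (3) change the affine shape of $v^t$, and John weights can jump when the shape changes. We handle this by comparing the whole trajectory with its final shape. Define
$$A_0=I,\qquad A_{t+1}=(I+\eta_tX_t)A_t,\qquad y^t=A_t^{-1}v^t.$$

**Lemma 6 (confinement).** Let $\min_ip_i^0\ge\kappa_0$. There are $R,L,V_*$, depending only on $w^0$ and $\kappa_0$, with the following property. Suppose (3) holds, with fixed constants, in every round $t<N$ in which $\max_i|v_i^t|\le R$. If $T$ exceeds a threshold independent of $N$, then for all $t\le N$,
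$$\max_i|v_i^t|\le R,\qquad\|A_t^{\pm1}\|\le L,\qquad y^t=w^0+O(1/T),$$
and $\mathrm{KL}(\pi\|p^t)\le V_*$ for all John weights $\pi$ of $y^t$.

*Proof.* Choose a compact neighborhood $U$ of $w^0$ consisting of spanning configurations, and set
$$V_*=1+4\log(1/\kappa_0)+\max_{z\in U}f(M(z)).$$
By Lemma 4 and compactness, there is $L\ge1$ such that $z\in U$ and $f(AM(z)A^\top)\le V_*$ imply $\|A^{\pm1}\|\le L$. Let $R=L\max_{z\in U,\,i}|z_i|$.

We use induction on $N$, adding $y^t\in U$ to the claim. The case $N=0$ is clear. Assume the claim for all $t<N$. For large $T$ we have $\|\eta_tX_t\|\le\frac12$ in these rounds, so $\|A_N^{\pm1}\|\le2L$. By (3),
$$y^{t+1}-y^t=O(\eta_t^{3/2})\qquad(t<N).\tag{4}$$
By (2), $y^N-y^t=O(\sqrt{\eta_t})$ for $t\le N$. In particular $y^N=w^0+O(1/T)$, which lies in $U$ for large $T$.

Put $z^t=A_ty^N$. Then $z^t=v^t+O(\sqrt{\eta_t})$, and $z^{t+1}=(I+\eta_tX_t)z^t$ holds exactly. All the $z^t$ lie in a fixed compact set of spanning configurations and share the John weights of $y^N$. For any such weights $\pi$, summing Lemma 5 gives
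$$V_\pi(z^N,p^N)\le V_\pi(y^N,p^0)+O(1/T)\le V_*.$$
This yields $\|A_N^{\pm1}\|\le L$, hence the bound on $v^N$, and also the KL bound. The implied constants depend only on $U$, $L$ and the constants in (3), so one threshold serves for all $N$. ∎

#### A.2.3 Theorems

**Proof of Theorem 2.** For large $T$ we may take $\kappa_0=1/(2n)$. Lemma 6 applies for every $N$, so (3) holds in every round. The rest of the proof uses only (3) and Lemma 6.

By (4), $y^t$ converges to some $y=w^0+O(1/T)$, and $z^t:=A_ty=v^t+O(\sqrt{\eta_t})$. Write $M_t=M(z^t)$ and $\Delta_t=\Delta(z^t,p^t)$. Since $V_\pi\geq0$ and the errors in Lemma 5 are summable,
$$\sum_t\eta_t\Delta_t<\infty,\qquad V_\pi(z^t,p^t)\text{ converges for all John weights }\pi\text{ of }y.\tag{5}$$
The quantities $M_t^{\pm1}$, $X_t$ and $\Delta_t$ are bounded. With $|\cdot|$ denoting the Frobenius norm, $|M_t-I|=O(\sqrt{\Delta_t})$.

*Step 1: $\sum_t\eta_t|X_t|^2<\infty$.* The dissipation $\Delta_t$ does not control $X_t$, so we add a cross term, as in hypocoercivity (Villani, 2009). First,
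$$M_{t+1}-M_t=2\eta_tX_t+O\big(\eta_t\sqrt{\Delta_t}+\eta_t^2\big).$$
Next, with $\rho_i=\rho_i(y)$, we have $|z_i^t-\bar z^t|^2=d\rho_i^2+O(\sqrt{\Delta_t})$ and $d\sum_ip_i^t(1-\rho_i^2)\le\Delta_t$. Under $p^t$, the numbers $|z_i^t-\bar z^t|^2$ therefore have mean absolute deviation $O(\sqrt{\Delta_t})$. By (3),
$$\|p^{t+1}-p^t\|_1=O\big(\eta_t\sqrt{\Delta_t}+\eta_t^{3/2}\big).$$
Covariance is Lipschitz in $(p,v)$ on bounded sets, so
$$X_{t+1}-X_t=O\big(\eta_t|X_t|+\eta_t\sqrt{\Delta_t}+\eta_t^{3/2}\big).$$
Let $H_t=\operatorname{tr}((M_t-I)X_t)$. For constants $K,K'$, these estimates give
$$
\begin{aligned}
H_{t+1}-H_t&\ge2\eta_t|X_t|^2-K\eta_t\big(|X_t|\sqrt{\Delta_t}+\Delta_t\big)-K\eta_t^{3/2}\\
&\ge\eta_t|X_t|^2-K'\eta_t\Delta_t-K\eta_t^{3/2}.
\end{aligned}
$$
Since $H_t$ is bounded, summing and using (5) proves the claim.

*Step 2: $p^t$ converges and $M_t\to I$.* Since $\sum_t\eta_t=\infty$, there is a subsequence along which $\Delta_t+|X_t|^2\to0$. Refine it so that $p^t\to\pi$ and $A_t\to A$, where $A$ is invertible. Then $M(Ay)=I$, the $\pi$-mean of $Ay$ is $c(Ay)$, and $\operatorname{Cov}_\pi(Ay)=I$. So $\pi$ is a vector of John weights of $Ay$, and hence of $y$.

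For this $\pi$, the potential $V_\pi(z^t,p^t)$ tends to $0$ along the subsequence. By (5), it tends to $0$ along the whole sequence. Hence $p^t\to\pi$ and $M_t\to I$.

*Step 3: the orientation converges.* Since $M_t=A_tM_0A_t^\top$, the matrix $\Omega_t=M_t^{-1/2}A_tM_0^{1/2}$ is orthogonal. It satisfies
$$\Omega_{t+1}=\Phi(M_t,\eta_tX_t)\,\Omega_t,\qquad\Phi(M,Y)=\big((I+Y)M(I+Y)\big)^{-1/2}(I+Y)M^{1/2}.$$
The map $\Phi$ is smooth for $M\succ0$ and symmetric $Y$ with $\|Y\|<1$. It equals $I$ whenever $M=I$ or $Y=0$. Integrating its mixed derivative gives $|\Phi(M,Y)-I|=O(|M-I|\,|Y|)$ on compact sets. By Cauchy–Schwarz, (5) and Step 1,
$$\sum_t|\Omega_{t+1}-\Omega_t|=O\Big(\sum_t\eta_t\sqrt{\Delta_t}\,|X_t|\Big)<\infty.$$
Thus $A_t\to A$ along the whole sequence, and $v^t\to v=Ay$ with $M(v)=I$. Since $w^t=Tv^t/\sqrt{2t+T^2}$, the first limit in the theorem exists. This proves (i) and, with Lemma 4, also (iii).

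*Step 4: the exponents.* Passing to the limit in the coefficient in (3),
$$\log\frac{p_i^{t+1}}{p_i^t}=\frac{\eta_t}{2}\big(d\rho_i(v)^2-d+o(1)\big).$$
Summing with (2) gives (ii) at $h=0$. Since $u^t\to0$, we have $P_{\theta^t}(h)_i/p_i^t\to1$ for every $h$. ∎

**Proof of Theorem 3.** Take $\kappa_0=1/(2n)$, and take $R$ and $V_*$ from Lemma 6. These do not depend on the constants in (3).

(a) Let $2a$ be the smallest John weight of $w^0$, and set
$$\kappa=\min\big(\kappa_0,\;e^{-(V_*+\log n)/a}\big).$$
Choose $\lambda_0$ from Lemma 3 for this $\kappa$. Suppose $\min_ip_i^t\ge\kappa$ for all $t<N$. Then Lemma 6 applies up to round $N$. For large $T$, Lemma 4 shows that all John weights $\pi$ of $y^N=w^0+O(1/T)$ have entries at least $a$. Hence, for each $i$,
$$a\log(1/p_i^N)\le\mathrm{KL}(\pi\|p^N)+\log n\le V_*+\log n,$$
so $\min_ip_i^N\ge\kappa$. By induction, (3) holds in every round, and the proof of Theorem 2 applies.

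(b) Choose $\lambda_0$ from Lemma 3 for the given $\kappa$, and take $T$ large. By Lemmas 3 and 6, every round is well defined until an entry of $p^t$ falls below $\kappa$. If this never happened, the proof of Theorem 2 would apply. It would give $\rho_i(v)<1$ by (iii), and then $p_i^t\to0$ by (ii), a contradiction. ∎

**Proof of Corollary 1.** (a) Polynomials of degree at most two on $\mathbb R^d$ form a space of dimension $q=d(d+3)/2+1$. Their evaluation determinant at $q$ points is a nonzero polynomial in those points. So for almost every $w^0$, no $q$ of its points lie on a quadric, and at most $q-1$ have $\rho_i(w^0)=1$. Now apply (iii) and (ii).

(b) Affine symmetries permute the vertices of a simplex, so $c$ is its centroid and its only John weights are uniform. Thus $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=nI_d$. The Gram matrix of $v$ is then $n$ times the orthogonal projection onto $\mathbf 1^\perp$. ∎

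**Proof of Proposition 1.** Let $s=u_1-u_2\ne0$, and let $a_j$ be the log-odds at $\mu_j$. The fit is exact, so one round maps $a_j$ to $\phi_s(a_j)$, where $\phi_s(a)=\operatorname{logit}\mathbb E\sigma(a+s\varepsilon)$. With $Z=\sigma(a+s\varepsilon)$,
$$\phi_s'(a)=1-\frac{\operatorname{Var}Z}{\mathbb EZ\,(1-\mathbb EZ)}\in(0,1),$$
which is the classical attenuation factor. Hence $s$ keeps its sign and $|s|$ decreases.

The function $\phi_s(a)-a$ is decreasing. As $a\to\pm\infty$, it tends to $\mp\log\mathbb Ee^{\mp s\varepsilon}$, which has sign $\mp$ by Jensen's inequality. For small $s\neq0$ it already has these signs at $a=\pm1$, because
$$\mathbb E\sigma(a+s\varepsilon)-\sigma(a)=\tfrac12s^2\sigma''(a)+O(|s|^3).$$
By compactness, every large enough interval $[-B,B]$ is invariant under all $\phi_s$ with $0<|s|\le|s^0|$. So the $a_j$ stay bounded, and $\min_ip_i^t\ge\kappa_0$ for some $\kappa_0>0$.

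If $|s|$ had a positive limit, $\phi_s'$ would be uniformly below $1$ on $[-B,B]$, forcing $s\to0$. Thus $s\to0$. Restart at a late round, regarding the current classifier as having weights $\pm(1,-1)$ and temperature $2/|s|$. This temperature is as large as we wish. Lemma 6 requires of the biases only the bound $\kappa_0$, so the proof of Theorem 2 applies to $\sqrt{2t}\,u^t$ and $p^t$. ∎
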